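# Balanced Tuning Attains the Optimal Worst-Case Rate on Every Bayesian Network Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity bounds limit how far an output of a Bayesian network can move when its parameters change. Tuning raises the converse question of how much change a required correction can force. We study this question for a single output probability, with all non-deterministic parameters adjustable. We introduce a graph invariant $\kappa$ and prove that the worst-case Chan–Darwiche distance needed to shift the output's log-odds by $\Delta$ is $\Theta(\max\{|\Delta|^{1/\kappa},|\Delta|\})$, with constants depending on the network's structure. Balanced tuning attains this rate. For sufficiently small corrections, balancing at most $\kappa$ parameters is optimal in each individual network up to a structure-dependent factor, while in some networks fewer parameters cannot move the output at all. For one output variable, these factors are polynomial in the size of the network. We also find the exact worst-case odds ratio needed to tune binary networks with $n$ non-deterministic tables.

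## 1 Introduction

When an expert disagrees with an output of a Bayesian network, the network's parameters are tuned until the output has the desired value. Every other probability of the network may change in the process, and the aim is to keep these side effects small. Bolt and van der Gaag [3] proposed *balanced* tuning for multi-dimensional classifiers, in which several parameters are changed by a common odds ratio. They bounded its side effects, and left open whether balancing is in any sense optimal and how the parameters should be selected.

Earlier work offers upper bounds on the effect of a change, and procedures for finding a suitable change. Chan and Darwiche bounded the effect of one parameter [4] and introduced the distance by which we measure side effects [6]. They tuned a single table by equal log-odds changes, and several tables by numerical search [5]. Further procedures for several tables are a heuristic of Bolt [2] and the region-based algorithm of Salmani and Katoen [11]. Tuning a prescribed set of parameters is NP-hard already in polytrees [8]. These results do not say how large a change a given correction may require, or how many parameters may have to move together.

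In this paper, we show that a single graph invariant, which we call the *order* of the output, governs both quantities. It fixes the worst-case rate at which side effects grow with the correction, and balanced tuning attains this rate on every graph. It is also exactly the number of parameters that may have to be varied to obtain a small correction. For such corrections we give a selection rule that is optimal in every network, up to a factor depending on the structure only. The joint class output of a multi-dimensional classifier has order one.

Sect. 2 fixes our notation. Sect. 3 gives a sharp guarantee on the effect of balanced tuning, and Sect. 4 introduces the order and states the optimality results. An example follows in Sect. 5 and our conclusions in Sect. 6. The proofs are collected in the appendix.

## 2 Preliminaries

### 2.1 Networks and Their Outputs

Let $G$ be a directed acyclic graph on variables $V_1,\ldots,V_m$, in topological order, where $V_i$ has $r_i\ge2$ values. A *network* on $G$ has a table for each $V_i$, with a *row* $\theta_i(\cdot\mid\mathbf u)$ for each assignment $\mathbf u$ to the parents of $V_i$. The table entries are the *parameters*, and $N$ is their total number. A table is *deterministic* if all its entries are 0 or 1. A joint assignment $\mathbf x$ is *possible* if $\Pr(\mathbf x)>0$. We write $\sim$ for compatibility of assignments and $[\,\cdot\,]$ for an indicator.

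We fix an output $\Pr(\mathbf y\mid\mathbf e)$, where $\mathbf Y$ consists of $q\ge1$ variables and is disjoint from $\mathbf E$. We consider only networks in which this output is defined and lies strictly between 0 and 1. Its odds are denoted by $O$, and we put
$$\mu=\Pr(\cdot\mid\mathbf y,\mathbf e),\qquad \nu=\Pr(\cdot\mid\neg\mathbf y,\mathbf e).$$
The set $\mathbf A$ consists of $\mathbf Y$ and all variables with a directed path to $\mathbf Y$ that avoids $\mathbf E$. Every parent of a variable in $\mathbf A$ thus lies in $\mathbf A\cup\mathbf E$.

### 2.2 Tunings and Their Cost

A *tuning* replaces $\theta$ by parameters $\theta'$ with the same zeros. It *achieves the correction* $\Delta$ if the new odds are $O'=e^\Delta O$. Throughout, $\Delta\ne0$ and $\lambda=e^{|\Delta|}$. On the possible assignments, the tuning has likelihood ratio $\ell=\Pr'/\Pr$, and its *distance* [6] is
$$D=\ln\max\ell-\ln\min\ell .$$
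This distance bounds the change in log-odds of every conditional probability. The *ratio* of a tuning is the largest factor by which it changes the quotient of two positive entries of a row.

**Definition 1.** *A balanced tuning with ratio $\alpha>1$ picks at most one parameter from each row, multiplies the odds of each picked parameter by $\alpha$ or by $1/\alpha$, and co-varies the rest of its row proportionally. Picking a parameter equal to 0 or 1 leaves its row unchanged.*

We use four elementary properties.

- **(P1)** We have $O'/O=\mathbb E_\mu\ell/\mathbb E_\nu\ell$. In particular, $D\ge|\Delta|$.
- **(P2)** The values of $\ell$ lie in $[e^{-D},e^D]$. So does $\theta'/\theta$, for each positive entry of a row with $\Pr(\mathbf u)>0$.
- **(P3)** A balanced tuning of $k$ parameters has $D\le k\ln\alpha$, and one of $n$ tables has $D\le2n\ln\alpha$; compare [3]. Indeed, each row contributes a factor to $\ell$ whose extreme values have quotient at most $\alpha$, and each table contributes a factor in $[1/\alpha,\alpha]$.
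- **(P4)** Suppose that, on the possible $\mathbf x\sim\mathbf e$, a function $R$ is a non-zero, non-negative combination of likelihood ratios of tunings. By (P1), one of these tunings has $O'/O\ge\mathbb E_\mu R/\mathbb E_\nu R$, and one satisfies the reverse inequality.

If a balanced tuning overshoots a correction, then by continuity the same scheme achieves it exactly at a smaller $\alpha$.

Finally, $\operatorname{cost}_G(\Delta)$ denotes the supremum, over all networks on $G$, of the infimum distance of a tuning that achieves $\Delta$.

## 3 A Sharp Guarantee for Balanced Tuning

Evidence can make very unlikely assignments dominate an output. It is therefore not obvious that a bounded odds ratio has any guaranteed effect. Our first theorem gives a guarantee that depends neither on the sizes of the non-zero parameters nor on the probability of the evidence.

**Theorem 1.** *Let $I$ index the variables in $\mathbf A$ whose tables are not deterministic. For $\alpha>1$, let*
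$$T=\prod_{i\in I}\frac{\alpha-1}{\alpha+2r_i-3}.$$
*Some balanced tuning of these tables with ratio $\alpha$ multiplies the output odds by at least $(1+T)/(1-T)$, and another divides them by at least this factor. For rational input, both can be found in deterministic polynomial time if the moral graph has bounded treewidth.*

Define $\alpha_n(\lambda)$ as the solution $\alpha>1$ of
$$\left(\frac{\alpha-1}{\alpha+1}\right)^{n}=\frac{\lambda-1}{\lambda+1}.$$
It increases strictly with $n$, starting from $\alpha_1(\lambda)=\lambda$.

**Corollary 1.** *Let $n=|I|$ and $r=\max_{i\in I}r_i$. Every correction is achieved by a balanced tuning with ratio at most $(r-1)n\lambda$. If $r=2$, then ratio at most $\alpha_n(\lambda)\le n\lambda$ suffices. For every $n$, there is a binary network with $n$ non-deterministic tables in which no tuning of ratio below $\alpha_n(\lambda)$ achieves the correction.*

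The proof expresses the ideally revised distribution, in which just the odds of $\mathbf y$ are rescaled, as a mixture of balanced tunings. Its local ingredient is the classical inversion formula for randomised response [13].

## 4 The Order of an Output

Theorem 1 takes little account of the graph. We now identify the property of the graph that matters.

**Definition 2.** *The order $\kappa$ of the output is the largest number of sources in an induced subgraph of $G$ that avoids $\mathbf E$ and contains exactly one variable of $\mathbf Y$, this variable being its only sink.*

The sources act as causes of the output that cannot take each other's values into account. In a multi-dimensional classifier, all ancestors of class variables are class variables, so the joint class output has order one. At the other extreme, if a single output variable is a child of all other variables and there is no evidence, then $\kappa$ is the independence number of the remaining graph.

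**Proposition 1.** *For every graph and output, there is a network in which each tuning that achieves $\Delta$ changes at least $\kappa$ tables, has ratio at least $\alpha_\kappa(\lambda)$, and has distance at least $\kappa\ln\alpha_\kappa(\lambda)$.*

*Moreover, for all $\Delta$ and $D_0$, there is a network with strictly positive parameters in which each tuning that achieves $\Delta$ within distance $D_0$ changes at least $\kappa$ tables, and in which no such tuning exists if $D_0<\kappa\ln\alpha_\kappa(\lambda)$.*

The first of these networks computes the parity of $\kappa$ fair coins. Our main theorem states that no parameter values lead to a worse rate. From here on, $L=(N+1)^q$.

**Theorem 2.** *For every graph, output and correction,*
$$\kappa\cdot\max\{|\Delta|^{1/\kappa},|\Delta|\}\ \le\ \operatorname{cost}_G(\Delta)\ \le\ 5N^2L\cdot\max\{|\Delta|^{1/\kappa},|\Delta|\}.$$
*In every network on $G$, a balanced tuning achieves $\Delta$ within the upper bound. If $|\Delta|\le\Delta_0=\frac12(2L)^{-\kappa}$, this tuning can be taken to pick at most $\kappa$ parameters.*

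Side effects can thus be kept proportional to the correction, uniformly over the networks on $G$, if and only if $\kappa=1$.

Many individual networks are much easier to tune than the worst case. To handle them, we associate with each parameter $p=\theta_i(v\mid\mathbf u)$ the function
$$d_p(\mathbf x)=[\mathbf x\sim\mathbf u]\cdot\big([x_i=v]-\theta_i(v\mid\mathbf u)\big).$$
A *selection* $K$ is a set of parameters from distinct tables. We put
$$d_K=\prod_{p\in K}d_p,\qquad a_K=\mathbb E_\mu d_K-\mathbb E_\nu d_K,$$
so that $|d_K|\le1$ and $|a_K|\le2$. The functions $d_K$ are unnormalised, row-by-row versions of the Fourier basis for Bayesian networks of Heidari and Khardon [7]. Splitting them by rows is what allows us to express the output with products of at most $\kappa$ factors.

**Theorem 3.** *Consider any network on $G$, and let $|\Delta|\le\Delta_0$. Among the selections with $1\le|K|\le\kappa$ and $a_K\neq0$, let $K$ minimise*
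$$t_K=\big(2|\Delta|/|a_K|\big)^{1/|K|}.$$
*Then a balanced tuning of $K$ achieves $\Delta$, at a distance of at most $96\kappa NL$ times that of any tuning that achieves $\Delta$.*

The comparison is with arbitrary changes in all tables, under any co-variation scheme. By Proposition 1, no rule using fewer than $\kappa$ parameters has such a guarantee, whatever the factor and the threshold.

For several familiar structures we have exact answers, valid for corrections of any size.

**Proposition 2.** *Let $q=1$ and let the variables in $\mathbf A$ be binary. Suppose that, in the subgraph induced by $\mathbf A$, the parents of each variable are either pairwise adjacent or have pairwise disjoint ancestral sets, where a variable belongs to its own ancestral set. Then $\kappa$ is the number of sources of this subgraph. The least ratio that suffices to achieve $\Delta$ in all networks on $G$ is exactly $\alpha_\kappa(\lambda)$, and balanced tuning attains it.*

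The proposition covers binary polytrees, as well as binary networks in which any two parents of a variable are adjacent. In the latter case $\kappa=1$, so ratio $\lambda$ suffices however large the network is. For a complete graph without evidence, this is essentially the theorem of Santha and Vazirani [12] that an adversary who biases a sequence of bits can bias any function of them equally. Aggarwal et al. [1] study a different adversary on acyclic graphs, who fully controls some nodes and sees all their predecessors; the relevant invariant there is the largest antichain.

**Proposition 3.** *Let $\Delta>0$.*

*(a) For the joint class output of a multi-dimensional classifier with $q$ pairwise non-adjacent class variables, $\operatorname{cost}_G(\Delta)=q\Delta$. Balancing the $q$ class priors always achieves $\Delta$ within this distance.*

*(b) For every $k\geq 1$, there is a graph on $2k+1$ binary variables with a single-variable output of order two for which $\operatorname{cost}_G(\Delta)\ge k\Delta$.*

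By part (a), balancing is exactly worst-case optimal for raising an output of the classifiers studied in [3]. By part (b), the upper constant in Theorem 2 must depend on the size of the graph, even for fixed $q$ and $\kappa$.

## 5 Tuning an Example Network

Let $X$ and $Z$ be fair binary roots, with a common child $Y$ that reports whether they agree and errs with probability $0.001$. Then $\Pr(y)=0.5$. Suppose that an expert asks for $0.6$, so that $\Delta\approx0.405$.

The output has order two, and no single table serves well. Changing one prior has no effect. Changing only the table of $Y$ requires raising an entry from $0.001$ to at least $0.2$, at a distance of at least $\ln200\approx5.30$. Balancing the two priors gives
$$\Pr{}'(y)=0.5+0.499\left(\frac{\alpha-1}{\alpha+1}\right)^2 .$$
The target is reached at $\alpha\approx2.62$, at a distance of about $1.93$.

Now add the arc $X\to Z$, leaving the distribution as it is. The order drops to one. Balancing the two rows of $Z$ towards agreement with $X$ reaches the target at a distance of about $0.406$, which is almost the lower limit $\Delta$. An arc that is redundant for representing a distribution can therefore greatly reduce the cost of correcting it.

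## 6 Conclusions

We determined, for every graph and output, the worst-case rate at which side effects grow with a required correction, and showed that balanced tuning attains it. The invariant that fixes the rate is also the number of parameters needed for small corrections.

Our results concern one output constraint, with all non-deterministic parameters adjustable. The networks that exhibit the lower bounds contain deterministic or nearly deterministic tables. We have not optimised the factors in Theorems 2 and 3, and the threshold $\Delta_0$ is small when $\kappa$ or $q$ is large. The best dependence on the size of the network, and the extension to several simultaneous constraints, remain open.

## Appendix

**Proof of Theorem 1.** We draw a balanced tuning at random. Independently for each row $\theta_i(\cdot\mid\mathbf u)$ with $i\in I$, draw a value $s=s_{i,\mathbf u}$ with probability
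$$\frac{1+(\alpha-1)\theta_i(s\mid\mathbf u)}{\alpha+r_i-1},$$
and multiply the odds of $\theta_i(s\mid\mathbf u)$ by $\alpha$. Write $\mathbf s$ for the collection of draws and $\ell_{\mathbf s}$ for the resulting likelihood ratio. The probability of the draw $s$, multiplied by the new entry for a value $v$, equals
$$\theta_i(v\mid\mathbf u)\cdot Q_i(s\mid v),\qquad\text{where}\quad Q_i(s\mid v)=\frac{\alpha^{[s=v]}}{\alpha+r_i-1}.$$
Hence, for every possible $\mathbf x$ and every function $\psi$,
$$\mathbb E\big[\psi(\mathbf s)\,\ell_{\mathbf s}(\mathbf x)\big]=\mathbb E_{\mathbf x}\,\psi(\mathbf s).\tag{1}$$
Here $\mathbb E_{\mathbf x}$ refers to independent draws in which the row of table $i$ used by $\mathbf x$ has law $Q_i(\cdot\mid x_i)$, and the other rows keep their laws.

For $i\in I$, define
$$h_i(w\mid\mathbf u)=\frac{(\alpha+r_i-1)[w=s_{i,\mathbf u}]-1}{\alpha-1}.$$
For the deterministic tables in $\mathbf A$, let $h_i=\theta_i$. In both cases,
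$$\mathbb E_{\mathbf x}\,h_i(w\mid\mathbf u)=[w=x_i]\qquad\text{if }\mathbf u\sim\mathbf x.\tag{2}$$
Moreover, $\sum_w|h_i(w\mid\mathbf u)|$ equals $(\alpha+2r_i-3)/(\alpha-1)$ for $i\in I$, and equals 1 otherwise.

Let $\chi$ be $1$ on assignments compatible with $\mathbf y$ and $-1$ on the others. Put
$$\psi(\mathbf s)=\sum_{\mathbf w}\chi(\mathbf w)\prod_{V_i\in\mathbf A}h_i(w_i\mid\mathbf u_i),$$
where $\mathbf w$ ranges over the assignments to $\mathbf A$, and $\mathbf u_i$ is the parent assignment determined by $\mathbf w$ and $\mathbf e$. Summing absolute values in reverse topological order gives $|\psi|\le1/T$.

Let $\mathbf x\sim\mathbf e$ be possible. Factors from different tables are independent under $\mathbb E_{\mathbf x}$. By (2), the product for $\mathbf w\sim\mathbf x$ has expectation 1. For any other $\mathbf w$, the first variable on which $\mathbf w$ and $\mathbf x$ differ has $\mathbf u_i\sim\mathbf x$, and contributes a factor of expectation 0. So $\mathbb E_{\mathbf x}\psi=\chi(\mathbf x)$, and (1) gives
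$$\mathbb E\big[(1+T\psi(\mathbf s))\,\ell_{\mathbf s}(\mathbf x)\big]=1+T\chi(\mathbf x).$$
The weights $1+T\psi$ are non-negative. By (P4), some $\mathbf s$ has $O'/O\ge(1+T)/(1-T)$. Replacing $\chi$ by $-\chi$ gives the other direction.

To find $\mathbf s$, we use the method of conditional expectations. Given some of the draws, let $Z^+$ and $Z^-$ be the conditional expectations of $(1+T\psi)\Pr_{\mathbf s}(\mathbf y,\mathbf e)$ and $(1+T\psi)\Pr_{\mathbf s}(\neg\mathbf y,\mathbf e)$. They are both positive or both zero, and initially $Z^+/Z^-=O\cdot(1+T)/(1-T)$. The pair $(Z^+,Z^-)$ is an average of the pairs obtained by fixing one more draw. Some value of that draw therefore keeps both numbers positive without decreasing their quotient. Once all draws are fixed, the quotient is $O'$.

It remains to compute $Z^\pm$. We expand $\chi=2[\mathbf w\sim\mathbf y]-1$ and $[\mathbf x\not\sim\mathbf y]=1-[\mathbf x\sim\mathbf y]$. By independence between tables, $Z^\pm$ then is a combination of at most six sums, over $\mathbf x$ or over $(\mathbf x,\mathbf w)$, of products with one factor per table. Each factor depends only on the values of a variable and its parents, and is an expectation over at most two draws. Variable elimination on the moral graph, with at most $r_i^2$ states per variable, evaluates these sums in polynomial time when the treewidth is bounded. The other direction is symmetric. □

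**Proof of Corollary 1.** For $r=2$, the choice $\alpha=\alpha_n(\lambda)$ gives $(1+T)/(1-T)=\lambda$. By its definition and the convexity of $\operatorname{artanh}$ on $[0,1)$,
$$\operatorname{artanh}\frac1{\alpha_n(\lambda)}=\frac1n\operatorname{artanh}\frac1\lambda\ \ge\ \operatorname{artanh}\frac1{n\lambda},$$
so $\alpha_n(\lambda)\le n\lambda$. For general $r$, take $\alpha=(r-1)n\lambda$. Each factor of $T$ is then at least $(\beta-1)/(\beta+1)$, where $\beta=(\alpha+r-2)/(r-1)\ge n\lambda$. Hence $T\ge(\lambda-1)/(\lambda+1)$. Sharpness follows from the construction in the next proof, applied to $n$ roots with a common child. □

**Proof of Proposition 1.** Take a subgraph $H$ as in Definition 2, with $\kappa$ sources and sink $Y$. Name two values of each variable 0 and 1, such that $\mathbf y$ assigns 0 to $Y$. For each variable of $H$ other than $Y$, choose one child in $H$. The chosen arcs form a tree directed towards $Y$.

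Give each source of $H$ the uniform distribution on $\{0,1\}$ in all its rows. Let every other variable of $H$ be the parity of the number of its tree parents with value 1. Make all variables outside $H$ constant, in agreement with $\mathbf e$ and $\mathbf y$. Then $Y$ is the parity of the sources, and $O=1$.

All parents of the sources lie outside $H$. After any tuning the sources are therefore still independent, say with log-odds $z_1,\ldots,z_\kappa$ for the value 0. The tuning has $D=\sum_j|z_j|$ and ratio at least $\max_je^{|z_j|}$. It achieves $\Delta$ precisely if
$$\tanh(\Delta/2)=\prod_{j=1}^\kappa\tanh(z_j/2).$$
Thus all $z_j$ are non-zero. Since $\ln\tanh$ is concave, $\tanh(|\Delta|/2)\le\tanh^\kappa(D/(2\kappa))$. It follows that $\max_j|z_j|\ge D/\kappa\ge\ln\alpha_\kappa(\lambda)$.

For the second statement, mix every row with the uniform distribution, giving the latter weight $\eta$. Suppose that the statement fails along a sequence $\eta\to0$. Pass to a subsequence on which the offending tunings change the same tables and converge. By (P2), their limit has the same zeros as the parity network. It is therefore a tuning of that network which achieves $\Delta$, has distance at most $D_0$, and changes no further tables. This contradicts the first statement. □

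Theorems 2 and 3 rest on three lemmas. For disjoint sets $\mathbf W$ and $\mathbf B$, let $k(\mathbf W,\mathbf B)$ be the largest number of sources in an induced subgraph that avoids $\mathbf B$ and has all its sinks in $\mathbf W$. The empty subgraph is allowed.

**Lemma 1.** *Let $\varphi$ be a function of $\mathbf W$ with values in $[0,1]$, and let $\mathbf b$ be an assignment to $\mathbf B$. There are coefficients $c_K\in[0,1]$ such that*
$$\varphi(\mathbf x)=\sum_{|K|\le k(\mathbf W,\mathbf B)}c_K\,d_K(\mathbf x)\qquad\text{for all }\mathbf x\sim\mathbf b,$$
*where the selections use no table beyond that of the last variable of $\mathbf W$.*

*Proof.* We use induction on the index of the last variable of $\mathbf W$, for all $\mathbf B$ simultaneously. If $\mathbf W$ is empty, then $\varphi$ is a multiple of $d_\emptyset=1$.

Otherwise, let $V_j$ be the last variable, let $\mathbf U$ be its set of parents, and put $\mathbf W'=\mathbf W\setminus\{V_j\}$. Write $d_{v|\mathbf u}$ for the function associated with $\theta_j(v\mid\mathbf u)$. For $\mathbf x\sim\mathbf b$ we have
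$$[x_j=v]=\theta_j(v\mid\mathbf x_{\mathbf U})+\sum_{\mathbf u\sim\mathbf b}d_{v|\mathbf u}(\mathbf x),$$
and hence
$$\varphi(\mathbf x)=\sum_v\theta_j(v\mid\mathbf x_{\mathbf U})\,\varphi(v,\mathbf x_{\mathbf W'})\ +\ \sum_v\sum_{\mathbf u\sim\mathbf b}d_{v|\mathbf u}(\mathbf x)\,\varphi(v,\mathbf x_{\mathbf W'}).\tag{3}$$

After substituting $\mathbf b$, the first sum is a $[0,1]$-valued function of $\mathbf W_0=(\mathbf W'\cup\mathbf U)\setminus\mathbf B$. We expand it by induction, for the pair $(\mathbf W_0,\mathbf B)$.

In the second sum, $d_{v|\mathbf u}$ vanishes unless $\mathbf x\sim\mathbf u$. We may therefore substitute $\mathbf u$ in $\varphi(v,\cdot)$ and expand the result by induction, for the pair $(\mathbf W'\setminus\mathbf U,\mathbf B\cup\mathbf U)$ and the assignment $(\mathbf b,\mathbf u)$.

All these expansions use tables before that of $V_j$. A selection thus arises from at most one of them, determined by its parameter from table $j$ or by the absence of one. So the coefficients stay in $[0,1]$. The bound on $|K|$ follows from
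$$k(\mathbf W_0,\mathbf B)\le k(\mathbf W,\mathbf B),\qquad k(\mathbf W'\setminus\mathbf U,\mathbf B\cup\mathbf U)+1\le k(\mathbf W,\mathbf B).$$
To see these inequalities, take a subgraph counted on either left-hand side. All its variables precede $V_j$, because all its sinks do. Adding $V_j$ therefore preserves its sources, and gives a subgraph that avoids $\mathbf B$ and has all its sinks in $\mathbf W$. In the second case the subgraph contains no parent of $V_j$, so $V_j$ is an additional source. □

**Lemma 2.** *Every network on $G$ has a selection $K^*$ with $1\le|K^*|\le\kappa$ and $a_{K^*}\ge L^{-\kappa}$.*

*Proof.* List $\mathbf Y$ in topological order as $Y_1,\ldots,Y_q$. Apply Lemma 1 to $[Y_j=y_j]$, with $\mathbf B=\mathbf E\cup\{Y_1,\ldots,Y_{j-1}\}$ and $\mathbf b=(\mathbf e,y_1,\ldots,y_{j-1})$. A subgraph whose only sink is $Y_j$ contains no later variable, so $k(\{Y_j\},\mathbf B)\le\kappa$. Let $\varphi_j$ be the resulting sum, regarded as a function of all assignments. There are at most $J=N^\kappa$ non-empty selections of size at most $\kappa$, so $\varphi_j\le1+J$ everywhere.

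Put $w_j=(J+1)^{q-j}$, $w=\sum_jw_j$ and $\Phi=\sum_jw_j\varphi_j$. If $\mathbf x\sim\mathbf y,\mathbf e$, then $\Phi(\mathbf x)=w$. If $\mathbf x\sim\mathbf e$ first disagrees with $\mathbf y$ at $Y_j$, then
$$\Phi(\mathbf x)\le\sum_{i<j}w_i+(1+J)\sum_{i>j}w_i=w-w_j+J\sum_{i>j}w_i=w-1 .$$
Hence $\mathbb E_\mu\Phi-\mathbb E_\nu\Phi\ge1$. The left-hand side is a non-negative combination of the $a_K$ with $1\le|K|\le\kappa$, of total weight at most $Jw=(J+1)^q-1\le L^\kappa$. The lemma follows. □

**Lemma 3.** *Let $K$ be a non-empty selection with $a_K\ne0$ and $t_K\le\frac12$. Then a balanced tuning of $K$ achieves $\Delta$ at a distance of at most $3|K|t_K$.*

*Proof.* Let $t=t_K$ and $\alpha=(1+t)/(1-t)$. Multiplying the odds of a parameter $p$ of value $\theta$ by $\alpha$ or by $1/\alpha$ has likelihood ratio $1+\tau_pd_p$, where, respectively,
$$\tau_p=\frac{\alpha-1}{1+(\alpha-1)\theta}\qquad\text{or}\qquad\tau_p=-\frac{\alpha-1}{\alpha-(\alpha-1)\theta}.$$
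Independently for each $p\in K$, choose the first option with probability $\gamma_p=(1+(\alpha-1)\theta)/(\alpha+1)$, and let $\xi_p=[\tau_p>0]-\gamma_p$. Then $|\xi_p|\le1$, $\mathbb E\tau_p=\mathbb E\xi_p=0$ and $\mathbb E[\xi_p\tau_p]=t$. Consequently,
$$\mathbb E\Big[\Big(1\pm\prod_{p\in K}\xi_p\Big)\prod_{p\in K}(1+\tau_pd_p)\Big]=1\pm t^{|K|}d_K .$$
Both functions $R=1\pm t^{|K|}d_K$ are thus convex combinations of likelihood ratios of balanced tunings of $K$. Since $0<R\le2$,
$$|\ln\mathbb E_\mu R-\ln\mathbb E_\nu R|\ \ge\ \tfrac12|\mathbb E_\mu R-\mathbb E_\nu R|=\tfrac12t^{|K|}|a_K|=|\Delta|,$$
and the two choices of $R$ give differences of opposite sign. By (P4), a balanced tuning of $K$ with ratio at most $\alpha$ achieves $\Delta$. As $\ln\alpha\le3t$ for $t\le\frac12$, the distance bound follows from (P3). □

**Proof of Theorem 2.** For the lower bound we use Proposition 1. We always have $\ln\alpha_\kappa(\lambda)\ge|\Delta|$, which settles the cases $\kappa=1$ and $|\Delta|\ge1$. In the remaining case,
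$$\ln\alpha_\kappa(\lambda)=2\operatorname{artanh}\big(\tanh^{1/\kappa}(|\Delta|/2)\big)\ge2(|\Delta|/4)^{1/\kappa}\ge|\Delta|^{1/\kappa}.$$

For the upper bound, first let $|\Delta|\le\Delta_0$. The selection of Lemma 2 satisfies
$$t_{K^*}\le(2|\Delta|L^\kappa)^{1/|K^*|}\le L(2|\Delta|)^{1/\kappa}\le\tfrac12.\tag{4}$$
Lemma 3 gives a distance of at most $6\kappa L|\Delta|^{1/\kappa}$. This is within the stated bound, since $\kappa\le N/2$.

Now let $|\Delta|>\Delta_0$. Corollary 1 and (P3) give a balanced tuning with distance at most
$$2n\ln((r-1)n\lambda)\le N(|\Delta|+2\ln N)\le N|\Delta|+N^2 .$$
Since $|\Delta|^{1/\kappa}\ge1/(4L)$, this is at most $N|\Delta|+4N^2L|\Delta|^{1/\kappa}$, which is again within the bound. □

**Proof of Theorem 3.** By Lemma 2 and (4), the minimiser $K$ exists and $t_K\le\frac12$. Consider any tuning that achieves $\Delta$, with distance $D$. By Lemma 3, it suffices to show that $t_K\le32NLD$. We may assume that $32NLD<\frac12$.

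For each positive parameter $p$ in a row with $\Pr(\mathbf u)>0$, let $z_p=\theta'_p/\theta_p-1$. For the other parameters, let $z_p=0$. By (P2), $|z_p|\le2D$ and $\ell\ge\frac12$. In every row, $\sum_pz_p\theta_p=0$. On the possible assignments we therefore have
$$\ell=\prod_{i=1}^m\Big(1+\sum_{p\text{ in table }i}z_pd_p\Big).$$
Expanding the product and using (P1), we find
$$\frac{|\Delta|}2\le|\mathbb E_\mu\ell-\mathbb E_\nu\ell|\le\sum_{K'\ne\emptyset}|a_{K'}|\,(2D)^{|K'|}.$$
There are at most $N^j$ selections of size $j$, and $\sum_{j\ge1}4^{-j}<\frac12$. So some non-empty selection $K'$ has
$$|a_{K'}|\,(8ND)^{|K'|}\ge|\Delta| .$$
If $|K'|\le\kappa$, then $t_K\le t_{K'}\le16ND$. If $|K'|>\kappa$, then $|\Delta|\le2(8ND)^\kappa$, because $8ND\le1$. In that case (4) gives
$$t_K\le t_{K^*}\le4^{1/\kappa}\cdot8NLD\le32NLD.\qquad\square$$

**Proof of Proposition 2.** We substitute $\mathbf e$ in all tables, and take parents, ancestors and sources within the subgraph induced by $\mathbf A$. For $X\in\mathbf A$, let $\mathbf A_X$ be its ancestral set, $k_X$ the number of sources in that set, and $P_X$ the product of the tables of $\mathbf A_X$. Fix $\alpha>1$ and let $t=(\alpha-1)/(\alpha+1)$.

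We prove the following claim by induction along the topological order. For every function $\chi$ of $X$ and its parents with $|\chi|\le1$, the function $P_X\cdot(1+t^{k_X}\chi)$ is a non-negative combination of products $P'_X$ obtained by tunings of ratio at most $\alpha$.

Let $g=1+t^{k_X}\chi$, and write
$$\bar g(\mathbf u)=\sum_v\theta(v\mid\mathbf u)\,g(v,\mathbf u)=1+t^{k_X}\bar\chi(\mathbf u),$$
so that $|\bar\chi|\le1$. Replace the table of $X$ by $\theta g/\bar g$, which has ratio at most $(1+t)/(1-t)=\alpha$. It remains to absorb $\bar g$ into the tables of $\mathbf A_X\setminus\{X\}$. If $X$ is a source, then $\bar g$ is constant and we are done.

Suppose that the parents of $X$ are pairwise adjacent, and let $Z$ be the last of them. The others are parents of $Z$, so $\mathbf A_X\setminus\{X\}=\mathbf A_Z$ and $k_X=k_Z$. The induction hypothesis applies to $Z$ and $\bar\chi$. This step is the usual backward renormalisation on perfect graphs [10]; see also [9].

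Suppose instead that the parents $Z_1,\ldots,Z_b$ have disjoint ancestral sets. Code their values as $\pm1$, and put $t_j=t^{k_{Z_j}}$, so that $\prod_jt_j=t^{k_X}$. For $\mathbf s\in\{\pm1\}^b$, let
$$w(\mathbf s)=1+\sum_{\mathbf u'}\bar\chi(\mathbf u')\prod_j\frac{t_j+s_ju'_j}2 .$$
These weights are non-negative, because $\sum_{u'_j}|t_j+s_ju'_j|/2=1$. The average of $\frac12(t_j+s_ju'_j)(1+t_js_ju_j)$ over $s_j=\pm1$ is $t_j[u_j=u'_j]$. Therefore
$$\bar g(\mathbf u)=2^{-b}\sum_{\mathbf s}w(\mathbf s)\prod_j(1+t_js_ju_j).$$
We apply the induction hypothesis to each factor. The factors involve disjoint sets of tables, so the resulting tunings can be combined. This proves the claim.

Now take $X=Y$ and $\chi=\pm(2[Y=y]-1)$, and multiply by the tables outside $\mathbf A$. By (P4), a tuning of the tables of $\mathbf A$ with ratio at most $\alpha=\alpha_{k_Y}(\lambda)$ reaches or overshoots $\Delta$. The output odds are a quotient of affine functions of the free parameter of each binary row, and hence monotone in that parameter. We can thus move these parameters, one at a time, to an end of their permitted intervals without reducing the effect. The result is a balanced tuning.

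Definition 2 gives $\kappa\ge k_Y$, while Proposition 1 gives $\alpha_\kappa(\lambda)\le\alpha_{k_Y}(\lambda)$. Hence $\kappa=k_Y$, and the ratio is optimal. □

**Proof of Proposition 3.** (a) Multiply the prior odds of each target class value by $\lambda$. The likelihood ratio is proportional to $\lambda^j$, where $j$ counts the class variables that agree with $\mathbf y$. So $O'\ge\lambda O$ and $D\le q\Delta$.

For the lower bound, make the features constant, in agreement with $\mathbf e$. Let each class variable deviate from its target, to one other value, with odds $\eta$. A tuning multiplies these odds by factors $e^{-z_j}$ and has $D=\sum_j|z_j|$. By the inequality of arithmetic and geometric means,
$$1/O'=\prod_j(1+\eta e^{-z_j})-1\ \ge\ \eta\sum_je^{-z_j}\ \ge\ q\eta\,e^{-D/q}.$$
As $\eta\to0$, we have $1/O=(1+o(1))q\eta$. Achieving $\Delta$ therefore requires $D\ge q\Delta-o(1)$.

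(b) Take the chain $X_1\to Z_1\to X_2\to\cdots\to X_k\to Z_k$, together with a root $S$ that is a parent of every $Z_j$. The output is $\Pr(Z_k=0)$. A subgraph as in Definition 2 consists of a final segment of the chain and possibly $S$, so $\kappa=2$.

Let $S=1$ have odds $\eta$. Let $Z_j=X_j$ if $S=0$, and $Z_j=0$ if $S=1$. Let $X_j=1$ if $Z_{j-1}=1$; otherwise, and for $j=1$, let $X_j=1$ have odds $\eta$. A tuning multiplies these last odds by factors $e^{-z_j}$. All values of $X_1,\ldots,X_k$ are possible together with $S=1$, so $D\ge\sum_j|z_j|$.

Among the tunings with $D\le k\Delta$, all odds change by bounded factors, by (P2). Uniformly over these tunings, as $\eta\to0$,
$$1/O'=(1+o(1))\,\eta\sum_je^{-z_j}\ \ge\ (1+o(1))\,k\eta\,e^{-D/k}.$$
Since $1/O=(1+o(1))k\eta$, achieving $\Delta$ requires $D\ge k\Delta-o(1)$. □
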